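# Universal Exploration for Single Observation Gradient Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zig-zag exploration of Lauand and Meyn accelerates single observation gradient free optimization because it has no power at frequency zero, where the dominant disturbance lies when observations are exact. With noise, the right design depends on a spectrum that is rarely known. This paper shows that no noise model is needed. One algorithm learns its exploration from the observations. For each individual disturbance sequence, its error is governed by the smallest eigenvalues of the lag covariance matrix, with lags up to nearly the whole horizon. For every stationary Gaussian noise, it matches the best algorithm that knows the noise law, up to a polylogarithmic factor in the number of observations. For spectra of polylogarithmic dynamic range, the worst-case price of not knowing the law is exactly $(\log n)^{1+o(1)}$.

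## 1 Introduction

The minimizer $\theta^{\rm opt}$ of a function $\Gamma:\mathbb R^d\to\mathbb R$ is to be estimated from the observations
$$Y_n=\Gamma(X_n)+\zeta_n,\qquad 1\le n\le N. \tag{1}$$
Each query $X_n$ may depend on earlier observations and on internal randomization. The disturbance $\zeta$ is fixed in advance, or is random and independent of that randomization.

Spall's 1SPSA [3] queries $X_{n+1}=\theta_n+\varepsilon\xi_{n+1}$ and takes a step along $-\xi_{n+1}Y_{n+1}/\varepsilon$. Working with $\zeta\equiv0$, Lauand and Meyn [1] replaced i.i.d. exploration by the *zig-zag* sequence $\xi_n\propto W_n-W_{n-1}$, with $W$ i.i.d. This lowers the asymptotic covariance from order $\varepsilon^{-2}$ to order $\varepsilon^2$. The reason is that the value of $\Gamma$ near its minimizer acts as a constant disturbance, and the filter $(1,-1)$ cancels constants.

*No fixed design suits every disturbance.* If $\xi$ is obtained by passing $W$ through a filter $g$ of unit norm, then the variance of $\sum_n\xi_n\zeta_n$ is proportional to the energy of $\zeta$ after filtering by $g$. For $\zeta_n=(-1)^n$, zig-zag exploration doubles the variance of the i.i.d. design, while the filter $(1,1)/\sqrt2$ removes it.

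The question is whether an algorithm that knows nothing about the noise can do as well as one designed for it. The answer involves the lag covariance matrix
$$R_m=\frac1N\sum_{n=0}^{N-m}\zeta_{[n]}\zeta_{[n]}^\top,\qquad \zeta_{[n]}=(\zeta_{n+1},\dots,\zeta_{n+m})^\top .$$
For $m\ge d$, define the *floor* of the disturbance by
$$\sigma_m^2=\text{the mean of the $d$ smallest eigenvalues of }R_m. \tag{2}$$
This is the power left by the best $d$ orthonormal filters of length $m$, chosen in hindsight. It never exceeds the mean square of $\zeta$, and it can vanish when $\zeta$ is enormous.

**Approach to analysis:** The best filters may be almost as long as the horizon, so the data contain only a few disjoint stretches from which to learn them. A localization identity overcomes this. It replaces a filter of any length by filters supported on a few adjacent Fourier frequencies. The algorithm records the energy observed in each such window of frequencies, and explores only in directions that have been quiet so far. A deterministic argument shows that this forecast is rarely wrong.

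**Contributions:** Let $p\ge2$ be the smoothness of $\Gamma$, and put $\gamma=(p-1)/p$. Convexity is not assumed.

- *Every disturbance.* Up to logarithmic factors, the squared error is $(d^2\sigma_m^2/N)^\gamma$, down to any prescribed polynomial precision. The length $m$ may be as large as $N/\mathrm{polylog}(N)$, with no penalty. The algorithm also reports a valid bound on its own error (Theorem 2.1).
- *Every noise law.* Suppose the noise is stationary Gaussian, and some algorithm that knows its law reaches accuracy $\delta$ with $n$ observations. Then the universal algorithm reaches it with $O(n\log^8(d/\delta))$ observations. No mixing or regularity of the spectrum is required (Theorem 2.2).
- *The price of ignorance.* For spectra of polylogarithmic dynamic range, $O(n\log n\,(\log\log n)^7)$ observations suffice. Order $n\log n/(\log\log n)^3$ can be necessary (Theorem 2.3).

**Commentary:** The disturbance in (1) is additive and does not react to the queries. Constants depend on the smoothness and conditioning of $\Gamma$. For noise known to be white, standard methods avoid the logarithmic overhead. For unrestricted spectra, the results place the exponent of the logarithm between 1 and 8 and do not determine it.

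**Literature Review:** The subject begins with Kiefer and Wolfowitz [4]. Higher order differences are due to Fabian [5], and the optimal rate $N^{-\gamma}$ for independent noise to Polyak and Tsybakov [6]. Randomized exploration is known to tolerate almost arbitrary disturbances [7]. The best bound in that setting, $(d^2/N)^\gamma$, is due to Akhavan, Chzhen, Pontil and Tsybakov [8]. Matching lower bounds for white noise appear in [9, 10], and Markovian noise is treated in [11]. These results measure the noise by its magnitude or its mixing time, and gain nothing from its spectral structure.

Residual feedback [12], high-pass filtering [13] and the washout filter in the sequel [2] to [1] all reject frequencies near zero, by a filter chosen beforehand.

Placing the input where the noise is weak is a classical principle of experiment design [14]. Adenstedt [15] showed that a spectral zero speeds up estimation of a mean. Small eigenvectors of a lag covariance were used by Pisarenko [16], and narrow-band subspaces by Thomson [17]. Competition with an unknown filter appears in signal denoising [18]. Toeplitz covariances can be learned from few samples with error relative to their largest eigenvalue [19], whereas the smallest eigenvalues matter here. The proofs also use three standard devices: the log-determinant potential [20], confidence boosting by majority [21], and the second moment method for mixtures [22].

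## 2 Main Results

### 2.1 Preliminaries

**Assumptions:** Fix real numbers $p\ge2$, $b\ge2$ and $0<\mu\le\frac12$, and let $q=\lceil p\rceil-1$.

**(A1)** $\nabla\Gamma$ is $b$-Lipschitz, and $\|\nabla^q\Gamma(x)-\nabla^q\Gamma(y)\|\le b\|x-y\|^{p-q}$ in operator norm.

**(A2)** $\Gamma$ has a global minimizer $\theta^{\rm opt}$, and $\|\nabla\Gamma(\theta)\|\ge\mu\|\theta-\theta^{\rm opt}\|$ for all $\theta$.

The assumptions for convergence in [1] imply these with $p=3$ and suitable $b,\mu$.

The algorithm receives $N\ge3$, an initial point $\theta_0$, a radius $\rho_0$, and an integer $L$ that plays the role of a number of bits. These need only satisfy a range condition.

**(A3)** $\|\theta_0-\theta^{\rm opt}\|\le\rho_0$, and for all $n\le N$ and $\omega\in\mathbb R$,
$$\Big|\sum_{t=1}^n\zeta_te^{\mathrm i\omega t}\Big|\le 2^LN\rho_0^{1/\gamma}/d .$$
The second condition holds in particular if $\max_n|\zeta_n|\le2^L\rho_0^{1/\gamma}/d$.

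**Notation:** Constants $c,C$ depend only on $(p,b,\mu)$ and may change from line to line. Set
$$\Lambda=L^7\log N .$$
A stationary disturbance has spectral measure $\nu$ if $\mathsf E[\zeta_n\zeta_{n+k}]=\int e^{\mathrm ik\omega}\nu(d\omega)$. Spectral densities are taken with respect to $d\omega/2\pi$, and distances between frequencies are measured on the circle.

Vectors $x\in\mathbb C^M$ are indexed by $\mathbb Z_M$, and $\hat x(j)=M^{-1/2}\sum_tx_te^{-2\pi\mathrm ijt/M}$. For $D\le M$, define the $M\times D$ matrix $Q_j$ of *window* $j$ by
$$Q_j^*x=(\hat x(j),\dots,\hat x(j+D-1))^\top .$$

### 2.2 Design of universal exploration

**The algorithm.** Choose weights $w_l=-w_{-l}$, for $1\le|l|\le q$, such that $\sum_lw_ll^k=\mathbb 1\{k=1\}$ for $0\le k\le q$. They exist because the conditions for odd $k$ form a Vandermonde system. Set
$$D=10L,\quad J=\lceil C_JL\rceil,\quad K=\lceil C_KL^4\log N\rceil,\quad M=4\Big\lfloor\frac N{8qJ^2K}\Big\rfloor,\quad \eta=\frac{\mu^2}{5b}.$$
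The constants $C_J$, $C_K$ and $c_0$ (below) are fixed in the proofs.

The horizon is divided in advance into $J$ *iterations*. Each iteration contains $J$ *trials*, and each trial contains $K$ *blocks*. A block consists of $2q$ segments of $M$ consecutive observations, labeled by $l$. Unused observations are discarded.

The state $(\theta,\rho)$ starts at $(\theta_0,b\rho_0/\mu)$ and is constant during an iteration. It determines the exploration gain and a threshold:
$$\varepsilon=c_0\rho^{1/(p-1)},\qquad \tau=200KM\varepsilon^2\rho^2/d^2. \tag{3}$$

A trial starts with $D\times D$ matrices $A_j=0$, $j\in\mathbb Z_M$, and performs four steps in each block.

1. *Select.* Take an orthonormal eigenbasis of each $A_j$. Call $Q_jy$ *quiet* if $y$ is a basis vector with eigenvalue at most $\tau$. Let $r$ be the number of quiet vectors over all windows. If $r<d/2$, abandon the trial. Otherwise let $v_1,\dots,v_{2r}\in\mathbb R^M$ be their real and imaginary parts.

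2. *Explore.* Draw independent $W_i\sim N(0,I_d)$ and put
$$\xi_t=\varsigma\sum_iv_i(t)W_i,\qquad \varsigma^2=\frac M{rDd}.$$
At position $t$ of segment $l$, query $\theta+l\varepsilon\xi_t$ and call the observation $Y_{l,t}$. Form $Z_t=\sum_lw_lY_{l,t}$.

3. *Estimate.* Let $F_i$ be $\langle v_i,Z\rangle$ clipped to $[-\sqrt\tau,\sqrt\tau]$, and put
$$G=\frac1{\varepsilon\varsigma r}\sum_iF_iW_i .$$

4. *Learn.* Add $(Q_j^*Z)(Q_j^*Z)^*$ to $A_j$ for each $j$.

A trial that is not abandoned outputs the mean of its $K$ vectors $G$.

At the end of an iteration, look for an output $\bar G$ that lies within $2\eta\rho$ of more than $J/2$ outputs. If there is one, update
$$\theta\leftarrow\theta-\bar G/b,\qquad \rho^2\leftarrow\Big(1-\frac{\mu^2}{2b^2}\Big)\rho^2. \tag{4}$$
Otherwise keep the state. Freeze the state once $\rho\le2^{-L}\rho_0$. The final state is denoted $(\hat\theta,\hat\rho)$.

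**Acceleration for each disturbance.** All proofs are in Appendix A.

**Theorem 2.1.** *There are constants $C,L_0$ for which the following holds. Let $\zeta$ be any real sequence, and suppose (A1)–(A3) hold with $L\ge\max\{L_0,\log_2\log N\}$. If $d\le m\le N/(C\Lambda)$, then with probability at least $1-2^{-L}$,*
$$\|\hat\theta-\theta^{\rm opt}\|^2\le\hat\rho^2\le\max\Big\{4^{-L}\rho_0^2,\ C\Big(\frac{\Lambda d^2\sigma_m^2}N\Big)^\gamma\Big\}. \tag{5}$$

The algorithm uses neither $m$ nor $\sigma_m$.

**Optimality for each noise law.** Let $\mathcal G$ be the class of functions satisfying (A1) and (A2) with $\|\theta^{\rm opt}\|\le1$. An algorithm is *$\delta$-accurate under $\nu$* if
$$\mathsf P\{\|\hat\theta-\theta^{\rm opt}\|\le\delta\}\ge\tfrac34\quad\text{for every }\Gamma\in\mathcal G,$$
when $\zeta$ is zero-mean stationary Gaussian with spectral measure $\nu$. Let $n^*(\delta,\nu)$ be the least number of observations of any such algorithm. The minimum includes all algorithms designed with knowledge of $\nu$.

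**Theorem 2.2.** *There are constants $C,\delta_0$ such that, for $\delta\le\delta_0$, each procedure below is $\delta$-accurate under every $\nu$ in the stated class that satisfies*
$$N\ge C\Lambda\,n^*(\delta,\nu).$$

*(i) The class of all spectral measures of mass at most one. Run the algorithm with $\theta_0=0$, $\rho_0=1$ and $L=\lceil\log_2(Cd\,\delta^{-1}\log N)\rceil$.*

*(ii) The class of all spectral densities with values in $[1/\kappa,1]$. Spend half of the observations on the standard recursion of Lemma A.1. From its output, run the algorithm on the other half, with $\rho_0^2$ a constant multiple of $(d^2/N)^\gamma$ and $L=\lceil\log_2(C\kappa\log N)\rceil$.*

Lemma A.1 gives $n^*\le Cd^2\delta^{-2/\gamma}$. Hence in (i) a budget of order $n^*\log^8(d/\delta)$ suffices. In (ii), if $n^*\le n$ and $\kappa\le(\log n)^{O(1)}$, a budget of order $n\log n\,(\log\log n)^7$ suffices. The factor $\log n$ cannot be removed.

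**Theorem 2.3.** *Let $d=1$. For every large $n$ there are $\delta\le\delta_0$ and a finite family of spectral densities, with values in $[1/(4\log^2n),1]$, such that:*

*(i) $n^*(\delta,\nu)\le n$ for every member $\nu$;*

*(ii) an algorithm that is $\delta$-accurate under all members needs at least $c\,n\log n/(\log\log n)^3$ observations.*

## 3 Examples

**Structured interference.** Suppose $\zeta$ satisfies a linear recurrence of order at most $m-d$. The coefficient vector has $d$ linearly independent shifts in the kernel of $R_m$, so $\sigma_m=0$ and the error is at most $2^{-L}\rho_0$. This covers polynomial trends, and sums of up to $(m-d)/2$ sinusoids with arbitrary unknown frequencies. The constant disturbance cancelled by zig-zag exploration satisfies a recurrence of order one. If white noise of variance $\sigma^2$ is added, then $\mathsf E\sigma_m^2\le\sigma^2$. The amplitude of the interference enters only through $L$.

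**Spectral zeros.** An anytime version runs the algorithm on consecutive epochs of length $N=2^i$, each started from $\theta_0$, with $\rho_0=N$ and $L=i^2$. Epochs too short for Theorem 2.1 return $\theta_0$. Let $\theta_n$ be the last output available at time $n$.

**Proposition 3.1.** *Assume (A1) and (A2), and let $\zeta$ be wide-sense stationary. Suppose that near some frequency $\omega_0$ its spectral measure has a density of order $O(|\omega-\omega_0|^\beta)$, where $\beta\ge0$. Then from every initial condition,*
$$\|\theta_n-\theta^{\rm opt}\|^2\le n^{-(1+\beta)\gamma+o(1)}\quad a.s.$$
*The exponent is minimax optimal for Gaussian noise whose density is at least a positive multiple of $\operatorname{dist}(\omega,\Omega)^\beta$, for a finite set $\Omega$.*

Neither $\omega_0$ nor $\beta$ is known to the algorithm. Any zero of positive order improves on the rate $n^{-\gamma}$ of [6]. When $\beta>1/(p-1)$ the rate is faster than $1/n$.

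## 4 Conclusions

Zig-zag exploration is one instance of a general rule: explore in the directions that the disturbance leaves quiet. These directions can be learned during optimization, with no model of the noise, at a polylogarithmic cost. For spectra of moderate dynamic range the cost is one logarithm. Its exact order for unrestricted spectra remains open.

## A Technical Proofs

Two Gaussian inequalities are used. Let $W_i\sim N(0,I_d)$ be independent, and let $\nabla_i$ be the gradient in $W_i$. Let $f$ and $F_i$ be locally Lipschitz real functions of these variables, with gradients of polynomial growth.

**(G1)** The vector $\sum_i(F_iW_i-\nabla_iF_i)$ has mean zero, and its mean square norm is at most
$$d\sum_i\mathsf EF_i^2+\sum_{i,i'}\mathsf E\|\nabla_{i'}F_i\|^2 .$$
This is the divergence inequality [23, Prop. 1.3.1], applied to each of the $d$ coordinates.

**(G2)** $\operatorname{Var}f\le\mathsf E\|\nabla f\|^2$, and $\|f-\mathsf Ef\|_s\le C\sqrt s\,\|\nabla f\|_s$ for $s\ge2$, where $\|\cdot\|_s$ is the $L_s$ norm. These are the inequalities of Poincaré and of Maurey and Pisier [24].

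### A.1 Descent and finite differences

Let $V(\theta)=2b\mu^{-2}[\Gamma(\theta)-\Gamma(\theta^{\rm opt})]$. By (A1) and (A2),
$$\|\theta-\theta^{\rm opt}\|^2\le\mu^{-2}\|\nabla\Gamma(\theta)\|^2\le V(\theta)\le(b/\mu)^2\|\theta-\theta^{\rm opt}\|^2. \tag{6}$$
For any $G\in\mathbb R^d$, the Lipschitz gradient gives
$$\Gamma(\theta-G/b)\le\Gamma(\theta)+\frac{\|G-\nabla\Gamma(\theta)\|^2-\|\nabla\Gamma(\theta)\|^2}{2b}.$$
Together with (6) this yields
$$V(\theta-G/b)\le(1-\mu^2/b^2)V(\theta)+\mu^{-2}\|G-\nabla\Gamma(\theta)\|^2. \tag{7}$$

For fixed $\theta$ put $\psi(x)=\sum_lw_l\Gamma(\theta+lx)$. This function is odd. Expanding $\nabla\Gamma$ to order $q-1$ gives
$$\|\nabla\psi(x)-\nabla\Gamma(\theta)\|\le C\|x\|^{p-1}. \tag{8}$$
The combined observation in a block is
$$Z_t=\psi(\varepsilon\xi_t)+z_t,\qquad z_t=\sum_lw_l\zeta_{l,t},$$
where $\zeta_{l,t}$ is the disturbance in $Y_{l,t}$. The schedule is fixed, so $z$ is deterministic when $\zeta$ is.

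The next bound is known [8]. A proof is included for completeness.

**Lemma A.1.** *If $\Gamma\in\mathcal G$ and $\sup_t\mathsf E\zeta_t^2\le1$, a recursion using $n$ observations and no other knowledge of the noise returns $\theta$ with $\mathsf EV(\theta)\le C(d^2/n)^\gamma$.*

*Proof.* Draw $W\sim N(0,I_d)$ and use $2q$ observations to form $F=\psi(\varepsilon W/\sqrt d)+z$. Put $G=\sqrt d\,FW/\varepsilon$ and $h=\nabla\psi(\varepsilon W/\sqrt d)$. Condition on $\zeta$ and the past. By (G1), (G2) and the oddness of $\psi$,
$$\mathsf EG=\mathsf Eh,\qquad \mathsf E\|G-h\|^2\le(d+1)\mathsf E\|h\|^2+d^2z^2/\varepsilon^2 .$$
For $\alpha\le c/d$, the Lipschitz gradient, (6) and (8) therefore give
$$\mathsf EV(\theta-\alpha G)\le(1-c\alpha)V(\theta)+C\alpha\big(\varepsilon^{2p-2}+\alpha d^2z^2/\varepsilon^2\big).$$
Start at the origin with index $k=\lceil Cd\rceil$, and use $\alpha=2/(ck)$ and $\varepsilon^{2p}=d^2/k$. The successive values of $V$ satisfy
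$$\mathsf EV_{k+1}\le(1-2/k)\mathsf EV_k+Ck^{-1}(d^2/k)^\gamma .$$
By induction $\mathsf EV_k\le C(d^2/k)^\gamma$, and the final index is at least $n/(2q)$. ∎

### A.2 Localization in frequency

For $g,x\in\mathbb R^M$ let $(g\star x)(s)=\sum_tg_tx_{t+s}$, with cyclic indices. Let $\phi_a$, $0\le a<D$, be proportional to $\binom{D-1}a$, with $\sum_a\phi_a^2=1$. Define
$$g^{(j)}=(\phi_a\hat g(j+a))_{0\le a<D}\in\mathbb C^D .$$

**Lemma A.2.** *The map $g\mapsto(g^{(j)})_{j\in\mathbb Z_M}$ preserves inner products. There is a probability vector $\varpi$ on $\mathbb Z_M$ such that, for all real $g$ and $x$,*
$$\sum_j|\langle g^{(j)},Q_j^*x\rangle|^2=\sum_s\varpi(s)\,(g\star x)(s)^2. \tag{9}$$
*Moreover $\varpi(s)\le D/M$ for all $s$, and $\varpi(s)\le2^{1-D}D/M$ for $M/4<|s|\le M/2$.*

*Proof.* The first claim follows from Parseval's identity and $\sum_a\phi_a^2=1$.

Put $\chi(s)=\sum_a\phi_ae^{-2\pi\mathrm ias/M}$ and $\varpi=|\chi|^2/M$. Since $D\le M$, the entries of $\varpi$ sum to one. The transform of $g\star x$ is $\sqrt M\,\overline{\hat g}\,\hat x$. Hence
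$$\langle g^{(j)},Q_j^*x\rangle=\sum_a\phi_a\overline{\hat g(j+a)}\,\hat x(j+a)$$
equals $M^{-1/2}$ times the transform of $\chi\cdot(g\star x)$ at $j$. Parseval's identity gives (9).

Finally, $|\chi(s)|^2=\chi(0)^2\cos^{2D-2}(\pi s/M)$ by the binomial theorem, and $\chi(0)^2\le D$. ∎

### A.3 Learning the quiet directions

Quiet vectors have unit norm and entries of squared modulus at most $D/M$. Also $\sum_j\|Q_j^*x\|^2=D\|x\|^2$. Consequently, for real $x$,
$$\|v_i\|\le1,\qquad\sum_i\|v_i\|^2=r,\qquad\sum_iv_i(t)^2\le\frac{rD}M,\qquad\sum_i\langle v_i,x\rangle^2\le D\|x\|^2. \tag{10}$$

Define the *loss* of a block by $\ell=(r\tau)^{-1}\sum_iF_i^2$. Sums over $k$ below run over the blocks of one trial that are actually executed.

**Lemma A.3.** *For arbitrary observations, with $A_j$ evaluated at the end of the trial,*
$$\sum_k\ell_k\le4D^2(1+\log M)\log\big(1+\max_j\operatorname{tr}A_j/\tau\big).$$

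*Proof.* In block $k$ let $x_{jk}=(Q_j^*Z)^*(\tau I+A_j)^{-1}(Q_j^*Z)$, computed before the update. Window $j$ supplies at most $2D$ of the vectors $v_i$, and its quiet eigenvalues are at most $\tau$. Its contribution to $\sum_iF_i^2/\tau$ is therefore at most
$$\min\{2D,2x_{jk}\}\le4D\log(1+x_{jk}).$$
By the determinant formula for a rank one update, the final matrix satisfies
$$\sum_k\log(1+x_{jk})=\log\det(I+A_j/\tau)\le D\log(1+\operatorname{tr}A_j/\tau).$$

Call a window open while it supplies a quiet vector. The matrices $A_j$ increase, so a closed window stays closed. Rank the windows by the last executed block in which they are open, latest first. Whenever the window of rank $a$ is open, so are those of smaller rank, and thus $r\ge a$. That window contributes at most $4D^2a^{-1}\log(1+\max_j\operatorname{tr}A_j/\tau)$ to $\sum_k\ell_k$. Sum over $a\le M$. ∎

### A.4 Variance analysis

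Throughout this subsection $\zeta$ is deterministic, $V(\theta)\le\rho^2$ and $\rho>2^{-L}\rho_0$. By (6), $\|\nabla\Gamma(\theta)\|\le\rho/2$.

Write $h_t=\nabla\psi(\varepsilon\xi_t)$. Given the past, (10) shows that $\xi_t$ is centered Gaussian with covariance at most $I_d/d$. By (3) and (8), we may fix $c_0$ so small that
$$\|h_t-\nabla\Gamma(\theta)\|_2\le\eta\rho/40,\qquad\|h_t\|_2\le\rho,\qquad\|h_t\|_s\le Cs^{(p-1)/2}\rho\quad(s\ge2). \tag{11}$$

**Lemma A.4.** *The following hold in an executed block, conditionally on the past.*

*(i) $\|\mathsf EG-\nabla\Gamma(\theta)\|\le\eta\rho/40+\rho\,\mathsf E\ell$.*

*(ii) $\mathsf E\|G\|^2\le D\rho^2(4+400K\,\mathsf E\ell)$.*

*(iii) For a unit vector $x\in\mathbb C^M$, the variable $f=\langle x,Z-z\rangle$ has mean zero. It satisfies $\mathsf E|f|^2\le\tau/(100K)$ and $\|f\|_s\le Cs^{p/2}\sqrt{\tau/K}$ for $s\ge2$.*

*Proof.* Let $\mathbb 1_i$ indicate that $|\langle v_i,Z\rangle|<\sqrt\tau$. Almost everywhere,
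$$\nabla_{i'}F_i=\mathbb 1_i\,\varepsilon\varsigma\sum_tv_i(t)v_{i'}(t)h_t .$$
By (G1), $G$ has the same mean as
$$T=\frac1r\sum_i\mathbb 1_i\sum_tv_i(t)^2h_t .$$
The weights $v_i(t)^2/r$ sum to one. The total weight of the indices with $\mathbb 1_i=0$ is at most $\ell$, since $F_i^2=\tau$ for each of them. With (11), this proves (i) and shows that $\mathsf E\|T\|^2\le\rho^2$.

The last inequality in (10), applied to each coordinate of $h$, gives
$$\sum_{i,i'}\mathsf E\|\nabla_{i'}F_i\|^2\le\varepsilon^2\varsigma^2D\sum_{i,t}v_i(t)^2\,\mathsf E\|h_t\|^2\le\varepsilon^2\varsigma^2Dr\rho^2 .$$
Hence (G1) and (3) yield
$$\mathsf E\|G-T\|^2\le\frac{d^2D\tau}{\varepsilon^2M}\mathsf E\ell+\frac{D\rho^2}r\le D\rho^2(200K\,\mathsf E\ell+1),$$
which proves (ii).

In (iii) the mean is zero because $\psi$ is odd. For real $x$, (10) gives
$$\sum_i\|\nabla_if\|^2\le\varepsilon^2\varsigma^2D\sum_tx_t^2\|h_t\|^2 .$$
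Since $r\ge d/2$, we have $\varepsilon^2\varsigma^2D\rho^2\le\tau/(100K)$. Now apply (G2), (11) and Minkowski's inequality. For complex $x$, treat the real and imaginary parts separately. ∎

Suppose $2m\le M$. Let $g^1,\dots,g^d$ be orthonormal eigenvectors for the $d$ smallest eigenvalues of $R_m$. To each trial assign the deterministic quantity
$$U=\frac1d\sum_{i=1}^d\sum_n\langle g^i,\zeta_{[n]}\rangle^2 ,$$
where the inner sum is over those $n$ for which $n+1,\dots,n+m$ lie in the time allotted to the trial. The sum of $U$ over all trials is at most $N\sigma_m^2$.

Call an output *right* if it lies within $\eta\rho$ of $\nabla\Gamma(\theta)$, and *wrong* otherwise.

**Proposition A.5.** *For suitable $C_K$ and $L_0$, conditionally on everything before a trial,*
$$\mathsf P\{\text{wrong output}\}\le\frac1{20},\qquad\mathsf P\{\text{abandoned}\}\le\frac1{25}+\frac{CDU}{M\tau}.$$

*Proof.* *Range.* By (A3), every block satisfies $\max_j|\hat z(j)|\le C2^LN\rho_0^{1/\gamma}/(d\sqrt M)$. Since $\varepsilon\rho=c_0\rho^{1/\gamma}$,
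$$\frac K\tau\max_j|\hat z(j)|^2\le C\,4^L\Big(\frac NM\Big)^2\Big(\frac{\rho_0}\rho\Big)^{2/\gamma}\le2^{9L}. \tag{12}$$
The last step uses $2/\gamma\le4$ and $N/M\le CL^6\log N\le CL^62^L$. It holds for any $C_J,C_K$, provided $L_0$ is chosen after them. The constants in the rest of this proof do not depend on $C_J$ or $C_K$.

*Accuracy.* Apply Lemma A.4(iii) to the $M$ Fourier vectors, with $s=2\log N$. In each executed block,
$$\mathsf E\max_j|\hat Z(j)-\hat z(j)|^2\le CM^{2/s}s^p\tau/K\le C2^{pL}\tau/K .$$
With (12), this gives $\mathsf E\max_j\operatorname{tr}A_j\le2^{CL}\tau$. Lemma A.3 and Jensen's inequality then give
$$\mathsf E\sum_k\ell_k\le CL^3\log N .$$

Execution of a block is decided by the past. Split $\sum_k(G_k-\nabla\Gamma(\theta))$ into its conditional means and a martingale. Lemma A.4(i) and (ii) give
$$\mathsf E\Big\|\frac1K\sum_k\big(G_k-\nabla\Gamma(\theta)\big)\Big\|\le\frac{\eta\rho}{40}+C\rho\frac{L^3\log N}K+C\rho\sqrt{\frac{L^4\log N}K}.$$
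Choose $C_K$ so that the right side is at most $\eta\rho/20$. When the trial is completed, the norm on the left is its error. Markov's inequality proves the first bound.

*Abandonment.* Embed each $g^i$ in $\mathbb R^M$, starting at position $M/4$. With the final matrices $A_j$, put
$$H=\frac1d\sum_{i,j}\big\langle(g^i)^{(j)},A_j(g^i)^{(j)}\big\rangle=\frac1d\sum_{i,k,s}\varpi(s)\,(g^i\star Z_k)(s)^2 .$$
Here $Z_k$ is the vector $Z$ of block $k$, and the equality is (9).

If the trial is abandoned, the block diagonal matrix $\bigoplus_jA_j$ has fewer than $d/2$ eigenvalues at most $\tau$. Its $d$ smallest eigenvalues then sum to more than $d\tau/2$. The images of the $g^i$ in Lemma A.2 are orthonormal, so Ky Fan's minimum principle gives $H>\tau/2$.

By Lemma A.4(iii), $\mathsf EH$ is at most $\tau/100$ plus the same sum with $z_k$ in place of $Z_k$, taken over all $K$ scheduled blocks. Split that sum according to the shift $s$.

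For $|s|\le M/4$ the shifted filter does not wrap around. Then $(g^i\star z_k)(s)$ is a combination, with weights $w_l$, of $2q$ terms $\langle g^i,\zeta_{[n]}\rangle$. Each $n$ occurs for at most one triple $(k,l,s)$. These shifts contribute at most $CDU/M$.

For the other shifts, use
$$\sum_s(g^i\star z)(s)^2=M\sum_j|\hat g^i(j)|^2|\hat z(j)|^2\le M\max_j|\hat z(j)|^2 .$$
By Lemma A.2 and (12), they contribute at most $D2^{1-D}2^{9L}\tau\le\tau/100$ for $L\ge L_0$.

Thus $\mathsf EH\le\tau/50+CDU/M$, and Markov's inequality proves the second bound. ∎

### A.5 Algorithms that know the noise

**Lemma A.6.** *Let $(\zeta_1,\dots,\zeta_n)\sim N(0,\Sigma)$. Let $\lambda$ be the $\lceil d/2\rceil$-th smallest eigenvalue of $\Sigma$, with $\lambda=\infty$ if $n<\lceil d/2\rceil$, and suppose $\lambda>0$. For every algorithm using $n$ observations there is $\Gamma\in\mathcal G$ such that*
$$\mathsf P\big\{\|\hat\theta-\theta^{\rm opt}\|^2\le c_1\min(1,d^2\lambda/n)^\gamma\big\}\le0.6,$$
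*where $c_1>0$ is a constant.*

*Proof.* Fix a smooth function $\varphi$ with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[4,\infty)$. Define $a>0$ by $a^{2p}=\min(1,d^2\lambda/n)$, and put
$$\Gamma_y(x)=\tfrac12\|x\|^2-\langle y,x\rangle\,\varphi(\|x\|^2/a^2).$$
By scaling, the second term has Hessian norm at most $C\|y\|/a$, and its $q$-th derivative has Hölder constant at most $C\|y\|a^{1-p}$. These constants do not depend on $d$. So for a small $c_2\le\frac12$, the condition $\|y\|\le c_2a^{p-1}$ makes $\Gamma_y$ a $\frac12$-strongly convex member of $\mathcal G$ with minimizer $y$.

Draw $y\sim N(0,s^2I_d)$ with $s^2=c_2^2a^{2p-2}/(10d)$. The condition holds with probability at least $0.9$.

Fix the randomization of the algorithm. Observation $t$ reveals $\zeta_t-\langle\Phi_t,y\rangle$, where $\Phi_t=X_t\varphi(\|X_t\|^2/a^2)$ has norm at most $2a$. This is a linear functional of the Gaussian vector $(y,\zeta)$, selected by earlier observations. By induction on $t$, the posterior is the same as if the realized $n\times d$ matrix $\Phi$ had been fixed beforehand.

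Let $E$ consist of those $x\in\mathbb R^d$ for which $\Phi x$ is orthogonal to the lowest $\min(n,\lceil d/2\rceil-1)$ eigenvectors of $\Sigma$. Then $\dim E>d/2$. Condition further on the component of $y$ orthogonal to $E$. The component in $E$ is Gaussian with precision
$$s^{-2}I+B,\qquad B=\Phi_E^\top\Sigma^+\Phi_E,\qquad\operatorname{tr}B\le4na^2/\lambda ,$$
where $\Phi_E$ is the restriction of $\Phi$ to $E$. At most $s^2\operatorname{tr}B\le d/4$ eigenvalues of $B$ exceed $s^{-2}$. There are therefore $k>d/4$ independent directions with conditional variance at least $s^2/2$.

A centered Gaussian measure gives a ball its largest mass when the ball is centered at the origin (Anderson's inequality). With the Chernoff bound, this gives
$$\mathsf P\{\|\hat\theta-y\|^2\le s^2d/96\}\le\mathsf P\{\chi_k^2\le k/12\}\le(e/12)^{k/2}<\tfrac12 .$$
Hence some $y$ with $\|y\|\le c_2a^{p-1}$ has success probability at most $0.5/0.9<0.6$. Finally $s^2d/96=c_1a^{2p-2}$, with $c_1=c_2^2/960$. ∎

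**Lemma A.7.** *For integers $u,h\ge1$ and any $\omega_0$ there is $g\in\mathbb R^{uh}$, with $\max_t|g_t|\le1$ and $\|g\|^2\ge h/(2u)$, such that for every disturbance with spectral measure $\nu$,*
$$\frac{\mathsf E(\sum_tg_t\zeta_{n+t})^2}{\|g\|^2}\le2uh\int\min\Big(1,\frac\pi{h|\omega-\omega_0|}\Big)^{2u}\nu(d\omega).$$

*Proof.* Let $f$ be the $u$-fold convolution of the uniform distribution on $\{0,\dots,h-1\}$. Then $\max_tf_t\le1/h$ and $\|f\|^2\ge1/(uh)$. Also $|\sum_tf_te^{\mathrm i\omega t}|\le\min(1,\pi/(h|\omega|))^u$. Take for $g$ whichever of the real and imaginary parts of $hf_te^{-\mathrm i\omega_0t}$ has the larger norm. ∎

### A.6 Proofs of the main results

*Proof of Theorem 2.1.* The condition $N\ge Cm\Lambda$ ensures $M\ge\max(D,2m)$.

Call a trial *calm* if $U\le16N\sigma_m^2/J^2$. Call an iteration calm if at least $7J/8$ of its trials are calm. At most $J^2/16$ trials fail to be calm, so at least $J/2$ iterations are calm.

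We have $N\le CJ^2KM$ and $D/M\le C\Lambda/N$. By (3), a calm trial satisfies
$$\frac{DU}{M\tau}\le C\frac{\Lambda d^2\sigma_m^2}{N\rho^{2/\gamma}} .$$
Put $\rho_*^2=C(\Lambda d^2\sigma_m^2/N)^\gamma$ with $C$ large. When $\rho>\rho_*$, Proposition A.5 shows that a calm trial gives a right output with conditional probability at least $0.9$.

Consider an iteration that starts, unfrozen, with $V(\theta)\le\rho^2$. By Proposition A.5 and the Azuma–Hoeffding inequality, the following hold except with probability $2e^{-cJ}$:

- at most $J/2$ outputs are wrong;
- if the iteration is calm and $\rho>\rho_*$, more than $J/2$ outputs are right.

By the first property, any accepted $\bar G$ is within $2\eta\rho$ of a right output, and so within $3\eta\rho$ of $\nabla\Gamma(\theta)$. Since $9\eta^2/\mu^2\le\mu^2/(2b^2)$, inequality (7) shows that the update (4) preserves $V(\theta)\le\rho^2$. By the second property, an update does occur if the iteration is calm and $\rho>\rho_*$.

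Choose $C_J$ so that
$$2Je^{-cJ}\le2^{-L},\qquad(b/\mu)^2\big(1-\mu^2/(2b^2)\big)^{J/2}\le4^{-L}.$$
Initially $V(\theta)\le\rho^2$ by (6). So with probability at least $1-2^{-L}$, both properties hold in every unfrozen iteration. On this event (6) gives the first inequality in (5).

If $\hat\rho$ exceeded both $\rho_*$ and $2^{-L}\rho_0$, every calm iteration would have made an update. This would force $\hat\rho\le2^{-L}\rho_0$, a contradiction. ∎

*Proof of Theorem 2.2.* Take $\delta_0^2<c_1$ and let $n=n^*(\delta,\nu)$. Let $\lambda$ be as in Lemma A.6, for the covariance of $n$ consecutive disturbances. That lemma implies
$$n\ge\lceil d/2\rceil,\qquad c_1(d^2\lambda/n)^\gamma\le\delta^2. \tag{13}$$
These inequalities also hold when $\lambda=0$.

Put $m=2n$. Place the lowest $\lceil d/2\rceil$ eigenvectors in each half of $\mathbb R^m$. This gives at least $d$ orthonormal filters, and by stationarity each has output variance at most $\lambda$. Thus $\mathsf E\sigma_m^2\le\lambda$, and $\sigma_m^2\le100\lambda$ with probability at least $0.99$. If $N\ge C\Lambda n$ with $C$ large, then $m$ is admissible in Theorem 2.1, and (13) makes the second term in (5) at most $\delta^2$.

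It remains to check (A3) and $2^{-L}\rho_0\le\delta$.

In case (i), $\sum_t|\zeta_t|\le100N$ with probability at least $0.99$. The choice of $L$ gives both conditions.

In case (ii), Lemma A.1 and (6) give $\|\theta_0-\theta^{\rm opt}\|\le\rho_0$ with probability at least $0.99$. The sums in (A3) have Gaussian real and imaginary parts of variance at most $N$. Take a union bound over their lengths and over a frequency grid of mesh $N^{-3}$. Between grid points, their derivative in $\omega$ is at most $N\sum_t|\zeta_t|$. So with probability at least $0.99$ all these sums are at most $C\sqrt{N\log N}$.

The right side of (A3) is at least $c2^L\sqrt N$, so (A3) holds. Since $\lambda\ge1/\kappa$, (13) gives
$$\delta^2\ge c_1\big(d^2/(\kappa N)\big)^\gamma\ge4^{-L}\rho_0^2 .$$

In both cases apply Theorem 2.1 conditionally on $\zeta$ and $\theta_0$. The total failure probability is at most $0.03+2^{-L}<1/4$. ∎

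*Proof of Theorem 2.3.* Put
$$u=\lceil\log_2\log n\rceil,\qquad h=\lfloor cn/u^2\rfloor,\qquad P=\lfloor\sqrt n\rfloor .$$
For $1\le j\le P$, let $\Omega_j$ be the set of frequencies within $2\pi/h$ of $\pm(1+j/P)$. Let $\nu_j$ have density $4^{-u}$ on $\Omega_j$ and density one elsewhere.

(i) Suppose $j$ is known. Lemma A.7, with $\omega_0=1+j/P$, gives a filter $g$ with $\|g\|^2\ge cn/u^3$ and output variance at most $8u4^{-u}\|g\|^2$. Use $2quh$ observations to form $Z_t=\psi(\varepsilon g_t)+z_t$, and put $G=\langle g,Z\rangle/(\varepsilon\|g\|^2)$. By (8) and $|g_t|\le1$,
$$\mathsf E|G-\Gamma'(\theta)|^2\le C\varepsilon^{2p-2}+\frac{Cu^44^{-u}}{n\varepsilon^2}.$$
With $\varepsilon^{2p}=u^44^{-u}/n$, this is at most $C(u^44^{-u}/n)^\gamma$.

Spend $\lfloor n/2\rfloor$ observations on Lemma A.1, so that $\mathsf EV\le Cn^{-\gamma}$. Then take $\lceil Cu\rceil$ steps $\theta\leftarrow\theta-G/b$. These fit in the remaining budget if the constant in $h$ is small. By (7), the result satisfies $\mathsf EV\le C(u^44^{-u}/n)^\gamma$. Markov's inequality proves (i) with
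$$\delta^2=C(u^44^{-u}/n)^\gamma .$$

(ii) Let $N=\lfloor c'n\log n/u^3\rfloor$ with $c'$ small. We show that on $N$ samples, the uniform mixture of these laws is indistinguishable from white noise.

Under $\nu_j$ the covariance is $I-B_j$, where $B_j$ is the Toeplitz matrix with symbol $(1-4^{-u})\mathbb 1_{\Omega_j}$. Let $\mathcal L_j$ be the likelihood ratio with respect to $N(0,I_N)$. A Gaussian integral under $N(0,I_N)$ gives
$$\mathsf E[\mathcal L_j\mathcal L_k]=\det(I-B_jB_k)^{-1/2}.$$

The eigenvalues of $B_j$ lie in $[0,1-4^{-u}]$ and sum to $(1-4^{-u})4N/h$. On this interval, convexity gives
$$-\log(1-x^2)\le-\log(1-x)\le\frac{xu\log4}{1-4^{-u}}.$$
Hence $\mathsf E\mathcal L_j^2\le e^{3uN/h}\le n^{1/4}$ if $c'$ is small.

For $j\ne k$ and large $n$, the sets $\Omega_j$ and $\Omega_k$ are at distance at least $1/(2P)$. Therefore
$$\operatorname{tr}(B_jB_k)\le\iint_{\Omega_j\times\Omega_k}\Big|\sum_{t=1}^Ne^{\mathrm it(\omega-\omega')}\Big|^2\frac{d\omega\,d\omega'}{4\pi^2}\le\frac{CP^2}{h^2}=o(1).$$
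The eigenvalues of $B_jB_k$ are nonnegative, so $\det(I-B_jB_k)\ge1-o(1)$. It follows that
$$\mathsf E\Big(\frac1P\sum_j\mathcal L_j-1\Big)^2\le\frac{n^{1/4}}P+o(1)=o(1).$$

The mixture is thus within $o(1)$ of white noise in total variation. Suppose an algorithm with at most $N$ observations is $\delta$-accurate under every $\nu_j$. Under white noise it then has error at most $\delta$ with probability at least $3/4-o(1)$, for every $\Gamma\in\mathcal G$. Since $4^u\ge\log^2n$, we have $\delta^2=o(N^{-\gamma})$. This contradicts Lemma A.6 with $\lambda=1$. ∎

*Proof of Proposition 3.1.* Here constants may also depend on $d$ and $\nu$. In epoch $i$ take $m=\lfloor N/(C\Lambda)\rfloor=N^{1-o(1)}$. Apply Lemma A.7 with a fixed $u>(\beta+1)/2$ and $h=\lfloor m/(ud)\rfloor$. Frequencies near $\omega_0$ contribute $O(h^{-\beta})$, and the rest contribute $O(h^{1-2u})$. Using $d$ disjoint translates of the filter gives $\mathsf E\sigma_m^2\le N^{-\beta+o(1)}$.

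By Markov's inequality, the probabilities that (A3) fails, or that $\sigma_m^2>i^2\mathsf E\sigma_m^2$, are summable in $i$. So is $2^{-L}$. The term $4^{-L}\rho_0^2$ vanishes faster than any power of $N$. Theorem 2.1 and the Borel–Cantelli lemma give the rate.

For optimality, let $B$ be the $n\times n$ Toeplitz matrix whose symbol is the indicator of the $(c/n)$-neighborhood of $\Omega$. For small $c$ we have $\operatorname{tr}B\le\frac12$. The noise covariance then satisfies $\Sigma\succeq c'n^{-\beta}(I-B)\succeq\frac12c'n^{-\beta}I$. Lemma A.6 gives a lower bound of order $n^{-(1+\beta)\gamma}$. ∎
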